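# A short proof of the asymptotic normality of the density power divergence posterior

Claude

*Autonomous unpublished manuscript*

**Abstract** Ghosh and Basu (2016) showed that the $R^{(\alpha)}$-posterior, a robust pseudo-posterior built from the density power divergence, is asymptotically normal in $L_1$. Their theorem concerns i.i.d. data, a smooth objective function with a nondegenerate and well-separated maximum, and a proper prior that is positive and continuous at the best fitting parameter. We give a short proof under the same assumptions. The posterior and its normal approximations lie, before normalization, between the same two explicit functions, and the ratio of the integrals of these functions controls the $L_1$ distance. No pointwise limit of the posterior and no dominated convergence argument are needed, and the convergence obtained is almost sure.

**Keywords** Pseudo-posterior · Bernstein–von Mises theorem · Density power divergence · Total variation

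## 1 Introduction

Bayesian inference can be protected against outliers by replacing the log-likelihood with a robust objective function. Ghosh and Basu (2016), hereafter GB, did this with the density power divergence (DPD) of Basu et al. (1998), and called the result the $R^{(\alpha)}$-posterior. Their main theorem, on which their efficiency claims rest, is a Bernstein–von Mises (BVM) theorem for this posterior. It has since been extended to non-homogeneous data (Majumder et al. 2019) and to time series (Lee and Song 2026).

The proof of GB follows the standard scheme (Ghosh and Ramamoorthi 2003), which has five steps:

1. Find the pointwise limit of the unnormalized posterior from an expansion with a cubic remainder.
2. Bound the unnormalized posterior from above, both near the mode and away from it.
3. Apply dominated convergence.
4. Pass from unnormalized to normalized densities.
5. Compare the normal limit with its version based on the estimated information matrix.

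The simplest earlier treatment known to us is that of Miller (2021, Theorems 4 and 6). It streamlines steps 1–4 by working with deterministic sequences and using the generalized dominated convergence theorem.

In this paper we show that a two-sided form of step 2 is enough. The usual upper bound gives away a constant factor in the exponent, so it cannot identify the limit. A second-order Taylor formula gives, with no more effort, an upper bound that is nearly exact and a lower bound to match. A one-line inequality then does the work of steps 1, 3, 4 and 5.

Section 2 fixes the notation and discusses related arguments. The results are stated in Sect. 3, and Sect. 4 has some closing comments. The complete proof of the main theorem is in Appendix A, and Appendix B proves the supplementary statements.

## 2 The $R^{(\alpha)}$-posterior density

Let $X_1,X_2,\ldots$ be i.i.d. with density $g$, and let $\{f_\theta:\theta\in\Theta\}$, $\Theta\subseteq\mathbb R^p$, be a model that need not contain $g$. Fix $\alpha\ge0$ and put

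$$
q_\theta(x)=\frac1\alpha f_\theta^\alpha(x)-\frac1{1+\alpha}\int f_\theta^{1+\alpha}\quad\text{if }\alpha>0,
\qquad q_\theta(x)=\log f_\theta(x)\quad\text{if }\alpha=0.
$$

The $\alpha$-likelihood is $Q_n(\theta)=\sum_{i=1}^nq_\theta(X_i)$. The minimum DPD estimator (MDPDE) $\hat\theta_n$ is a maximizer of $Q_n$, taken as usual to be measurable. The best fitting parameter $\theta^g$ minimizes the DPD between $g$ and $f_\theta$, that is, it maximizes $E_g[q_\theta(X)]$.

For a prior density $\pi$, extended by zero outside $\Theta$, the $R^{(\alpha)}$-posterior density is

$$
\pi_R(\theta\mid X_1,\ldots,X_n)=\frac{e^{Q_n(\theta)}\pi(\theta)}{\int e^{Q_n(\vartheta)}\pi(\vartheta)\,\mathrm d\vartheta}. \tag{1}
$$

Its mean $\hat\theta_n^e$ is called the Expected $R^{(\alpha)}$-Posterior Estimator (ERPE). We write $\pi_n^{*R}$ for the density of $t=\sqrt n(\theta-\hat\theta_n)$ under (1).

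The tools that we apply to (1) are classical. Enclosing a log-density between two quadratics is part of Laplace's method. Walker (1969) and Chen (1985) used it to prove convergence in distribution of posteriors. Spokoiny (2012, 2013) developed quadratic bracketing into a finite sample theory, which gives two-sided normal bounds for posterior probabilities under exponential moment conditions. Bounding the posterior by a normal kernel near the mode, and by an exponentially small multiple of the prior elsewhere, is done by GB and by Miller (2021). Lee and Song (2026) use local uniform control of the Hessian in place of a cubic remainder bound, as we do. Finally, bounding total variation through a common component is the minorization idea of Doeblin (see Lindvall 1992). Our contribution is to combine these devices in a single pair of bounds on all of $\mathbb R^p$, from which the whole theorem can be read off.

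## 3 Asymptotic normality

Derivatives with respect to $\theta$ are denoted by $\nabla$, $\nabla^2$ and $\nabla_{jkl}$. Put

$$
J=-E_g[\nabla^2q_{\theta^g}(X)],\qquad \hat J_n(\theta)=-\frac1n\nabla^2Q_n(\theta).
$$

These are $J_\alpha(\theta^g)$ and $\hat J_\alpha(\theta)$ in the notation of GB. For a positive definite matrix $A$, let

$$
\gamma_A(t)=e^{-\frac12t'At},\qquad
\phi_A(t)=\frac{\gamma_A(t)}{\int\gamma_A}=\frac{|A|^{1/2}}{(2\pi)^{p/2}}\,e^{-\frac12t'At}.
$$

We work under the following conditions.

**(E1)** There is an open set $\omega\subseteq\Theta$ containing $\theta^g$ on which $\theta\mapsto q_\theta(x)$ is three times differentiable for $g$-almost every $x$. The matrix $J$ exists and is positive definite.

**(E2)** For each $\delta>0$, almost surely there is an $\epsilon>0$ such that, for all large $n$,

$$
\sup_{\|\theta-\theta^g\|>\delta}\frac1n\big(Q_n(\theta)-Q_n(\theta^g)\big)<-\epsilon .
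$$

**(E3)** For all $j,k,l$ and all $\theta\in\omega$, we have $|\nabla_{jkl}q_\theta(x)|\le M_{jkl}(x)$, where $E_g[M_{jkl}(X)]<\infty$.

Conditions (E2) and (E3) are those of GB. Their first condition imposes Assumptions (D1)–(D5) of Basu et al. (2011), and our (E1) retains only the smoothness and positive definiteness contained in these. We do not invoke the consistency theorem for the MDPDE. The main theorem of GB, in almost sure form, is as follows.

**Theorem 1** *Assume* (E1)–(E3), *and let $\pi$ be a probability density that is positive and continuous at $\theta^g$. Then, with probability one, $\hat\theta_n$ and the $R^{(\alpha)}$-posterior exist for all large $n$, and*

$$
\lim_{n\to\infty}\int_{\mathbb R^p}\big|\pi_n^{*R}(t)-\phi_J(t)\big|\,\mathrm dt=0. \tag{2}
$$

*The same is true with $\hat J_n(\hat\theta_n)$ in place of $J$.*

GB assert convergence in probability, which follows from (2). Their Eq. (6) prints the normal constant as $(|J|/2\pi)^{p/2}$. This agrees with ours for $p=1$, and in general it must be read as $|J|^{1/2}(2\pi)^{-p/2}$ for the limit to be a density. Almost sure convergence is also available through the results of Miller (2021), so the point of Theorem 1 is its proof, which is given in Appendix A.

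The same bounds yield the second theorem of GB, which they state without proof.

**Theorem 2** *Under the conditions of Theorem 1, suppose also that $\int\|\theta\|\pi(\theta)\,\mathrm d\theta<\infty$. Then:*

(a) *$\sqrt n(\hat\theta_n^e-\hat\theta_n)\to0$ almost surely.*

(b) *If $\sqrt n(\hat\theta_n-\theta^g)$ converges in distribution to $N(0,\Sigma)$, then so does $\sqrt n(\hat\theta_n^e-\theta^g)$.*

The next two remarks, proved in Appendix B, cover other possible readings of the statement of GB.

*Remark 1* The MDPDE is sometimes defined as a weakly consistent sequence of roots of $\nabla Q_n=0$, rather than as a maximizer. For any such sequence, (2), its version with $\hat J_n$, and Theorem 2(a) hold in probability, and Theorem 2(b) is unchanged.

*Remark 2* The proof of GB uses a proper prior. Theorem 1 remains true for an improper prior that is positive and continuous at $\theta^g$, provided that almost surely $\int e^{Q_m(\theta)}\pi(\theta)\,\mathrm d\theta<\infty$ for some $m$. This proviso only asks that (1) be defined for some sample size.

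## 4 Concluding remarks

Under (E1)–(E3), the BVM theorem for the $R^{(\alpha)}$-posterior comes down to one Taylor formula and the ratio of two elementary integrals. The same two integrals serve for the true and the estimated information matrix, and their first-moment versions handle the ERPE.

The particular form of the DPD plays no part in the argument. It applies to any pseudo-posterior whose objective function has maximizers converging to $\theta^g$ and satisfies (4) and (5) below for every $c>1$.

## Appendix A: Proof of Theorem 1

We use the following inequality. Let $0\le L\le U$ be integrable functions with $\int L>0$, and let the measurable functions $a$ and $b$ both lie between $L$ and $U$. Then

$$
\int\left|\frac a{\int a}-\frac b{\int b}\right|\le2\left(1-\frac{\int L}{\int U}\right). \tag{3}
$$

Indeed, the densities $\bar a=a/\int a$ and $\bar b=b/\int b$ are both at least $w=L/\int U$. Hence $|\bar a-\bar b|\le(\bar a-w)+(\bar b-w)$, and integration gives (3).

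*Consequences of the assumptions.* Let $M=\sum_{j,k,l}M_{jkl}$. By the strong law of large numbers, almost surely

$$
\hat J_n(\theta^g)\to J,\qquad \bar M_n:=\frac1n\sum_{i=1}^nM(X_i)\to E_g[M(X)].
$$

Almost surely, too, (E2) holds for all rational $\delta>0$, and hence for all $\delta>0$. Fix a sample sequence with these properties that avoids the null set in (E1). The rest of the proof is deterministic.

Take any closed ball in $\omega$ centered at $\theta^g$. The function $Q_n$ is continuous on it and, by (E2), is eventually smaller than $Q_n(\theta^g)$ outside it. So for large $n$ maximizers exist and all lie in the ball. Thus $\hat\theta_n\to\theta^g$, and $\nabla Q_n(\hat\theta_n)=0$ for large $n$. On such a ball, (E3) and the mean value theorem, applied to each entry, give in operator norm

$$
\|\hat J_n(\theta)-J\|\le\|\hat J_n(\theta^g)-J\|+\bar M_n\|\theta-\theta^g\|.
$$

Now fix $c>1$. Since $J$ is positive definite and $\pi$ is positive and continuous at $\theta^g$, a small enough closed ball $B\subset\omega$ centered at $\theta^g$ satisfies, for all large $n$,

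$$
c^{-1}J\le\hat J_n(\theta)\le cJ,\qquad c^{-1}\le\frac{\pi(\theta)}{\pi(\theta^g)}\le c\qquad(\theta\in B), \tag{4}
$$

where matrices are ordered as quadratic forms. By (E2) there is an $\epsilon>0$ such that, for all large $n$,

$$
Q_n(\theta)-Q_n(\hat\theta_n)\le Q_n(\theta)-Q_n(\theta^g)<-n\epsilon\qquad(\theta\in\Theta\setminus B). \tag{5}
$$

*The two bounds.* Write $\theta=\hat\theta_n+t/\sqrt n$. The density $\pi_n^{*R}$ is the normalization of

$$
h_n(t)=e^{Q_n(\theta)-Q_n(\hat\theta_n)}\,\frac{\pi(\theta)}{\pi(\theta^g)},
$$

which is taken to be zero when $\theta\notin\Theta$. For large $n$ and $\theta\in B$, Taylor's formula gives $Q_n(\theta)-Q_n(\hat\theta_n)=-\frac12t'\hat J_n(\xi)t$ for some $\xi\in B$. Hence, by (4) and (5), for every $t\in\mathbb R^p$,

$$
\underbrace{c^{-1}\gamma_{cJ}(t)\,\mathbf 1_B(\theta)}_{L_n(t)}
\;\le\;h_n(t)\;\le\;
\underbrace{c\,\gamma_{J/c}(t)+e^{-n\epsilon}\frac{\pi(\theta)}{\pi(\theta^g)}}_{U_n(t)}. \tag{6}
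$$

Since $\hat\theta_n\to\theta^g$, the set $\{t:\theta\in B\}$ contains a ball about the origin whose radius tends to infinity. So, by scaling,

$$
\int L_n\to c^{-1-p/2}\int\gamma_J,\qquad
\int U_n=c^{1+p/2}\int\gamma_J+\frac{n^{p/2}e^{-n\epsilon}}{\pi(\theta^g)}\to c^{1+p/2}\int\gamma_J. \tag{7}
$$

In particular $0<\int h_n<\infty$, so the posterior exists for large $n$.

Let $A_n$ be either $J$ or $\hat J_n(\hat\theta_n)$. By (4), $\gamma_{A_n}$ also lies between $L_n$ and $U_n$. Therefore (3) and (7) give

$$
\limsup_{n\to\infty}\int\big|\pi_n^{*R}-\phi_{A_n}\big|\le2\big(1-c^{-p-2}\big).
$$

The left side does not depend on $c$. Letting $c\downarrow1$ proves both assertions. □

## Appendix B: Proofs of Theorem 2 and the remarks

*Proof of Theorem 2* We keep the notation of Appendix A. Both $h_n$ and $\gamma_J$ lie between $L_n$ and $U_n$, and $\int t\,\gamma_J(t)\,\mathrm dt=0$. Hence

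$$
\big\|\sqrt n(\hat\theta_n^e-\hat\theta_n)\big\|
=\frac{\big\|\int t\,(h_n-\gamma_J)\,\mathrm dt\big\|}{\int h_n}
\le\frac{\int\|t\|\,(U_n-L_n)\,\mathrm dt}{\int L_n}. \tag{8}
$$

The prior term of $U_n$ contributes

$$
\frac{n^{(p+1)/2}e^{-n\epsilon}}{\pi(\theta^g)}\int\|\theta-\hat\theta_n\|\,\pi(\theta)\,\mathrm d\theta
$$

to the last numerator. This is finite, so the ERPE exists, and it tends to zero. Scaling the normal terms as in (7), we find that the right side of (8) tends to

$$
c^{1+p/2}\big(c^{(p+3)/2}-c^{-(p+3)/2}\big)\int\|t\|\,\phi_J(t)\,\mathrm dt .
$$

Letting $c\downarrow1$ proves (a). Part (b) follows by Slutsky's theorem. □

*Proof of Remark 1* Take $c=2$ in (4). The ball $B$ can be chosen to depend only on $\omega$, $J$, $E_g[M(X)]$ and $\pi$, so it is nonrandom. Almost surely, for all large $n$, the function $Q_n$ is strictly concave on $B$ and $\hat\theta_n$ is its only stationary point there. A weakly consistent root lies in $B$ with probability tending to one. It therefore equals $\hat\theta_n$ with probability tending to one, and the conclusions carry over. □

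*Proof of Remark 2* Each shifted sequence $(X_{m+1},X_{m+2},\ldots)$ has the same law as the original one. So, almost surely, (E2) holds for all of these countably many sequences. Fix such a sample sequence and choose $m$ with $\int e^{Q_m}\pi<\infty$. Applying (E2) to the observations after the $m$th, we obtain an $\epsilon>0$ such that, for all large $n$,

$$
Q_n(\theta)-Q_n(\hat\theta_n)\le Q_m(\theta)-Q_m(\theta^g)-(n-m)\epsilon\qquad(\theta\in\Theta\setminus B).
$$

Thus (6) holds with the last term of $U_n$ replaced by

$$
e^{-(n-m)\epsilon}\,e^{Q_m(\theta)-Q_m(\theta^g)}\,\frac{\pi(\theta)}{\pi(\theta^g)}.
$$

The integral of this term over $t$ is $O(n^{p/2}e^{-n\epsilon})$. The limits in (7) and the rest of the proof are therefore unchanged. □

## References

Basu, A., Harris, I. R., Hjort, N. L., Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika*, *85*, 549–559.

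Basu, A., Shioya, H., Park, C. (2011). *Statistical inference: The minimum distance approach*. Boca Raton: Chapman & Hall/CRC.

Chen, C.-F. (1985). On asymptotic normality of limiting density functions with Bayesian implications. *Journal of the Royal Statistical Society, Series B*, *47*, 540–546.

Ghosh, A. and Basu, A. (2016). Robust Bayes estimation using the density power divergence. *Annals of the Institute of Statistical Mathematics*, *68*, 413–437.

Ghosh, J. K. and Ramamoorthi, R. V. (2003). *Bayesian nonparametrics*. New York: Springer.

Lee, J. and Song, J. (2026). Robust Bayesian estimation in conditionally heteroscedastic time series models. arXiv:2602.06360.

Lindvall, T. (1992). *Lectures on the coupling method*. New York: Wiley.

Majumder, T., Basu, A., Ghosh, A. (2019). On robust pseudo-Bayes estimation for the independent non-homogeneous set-up. arXiv:1911.12160.

Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *Journal of Machine Learning Research*, *22*(168), 1–53.

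Spokoiny, V. (2012). Parametric estimation. Finite sample theory. *Annals of Statistics*, *40*, 2877–2909.

Spokoiny, V. (2013). Bernstein–von Mises theorem for growing parameter dimension. arXiv:1302.3430.

Walker, A. M. (1969). On the asymptotic behaviour of posterior distributions. *Journal of the Royal Statistical Society, Series B*, *31*, 80–88.
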